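# Audited Client Sampling: Optimal Round Complexity of Non-IID Federated Learning with Hidden Balanced Clients

Claude

*Autonomous unpublished manuscript*

## Abstract

Heterogeneity-guided client sampling estimates which clients in a federated learning (FL) system hold balanced data and then favors them. We determine, up to absolute constants, how many rounds such an estimate can save in the worst case. We consider $L$-smooth nonconvex objectives with initial gap $\Delta$, exact local gradients, and $K$ gradient calls per round. Every client's gradient is within $\sigma$ of the global gradient. An unknown fraction $\alpha\le 1/4$ of the clients is *balanced*, with gradients within $\varepsilon/2$ of it. For $N\ge\sigma^2/\varepsilon^2$ equally weighted clients and $\varepsilon\le c\min\{\sigma,L\Delta/\sigma\}$, the optimal number of rounds for finding an $\varepsilon$-stationary point is

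$$
\Theta\left(\frac{L\Delta}{\varepsilon^2}+\frac1K\min\left\{\frac{L\Delta\sigma}{\varepsilon^3},\ \frac1\alpha+\frac{\sigma^2}{\varepsilon^2}\ln\frac1\alpha\right\}\right).
$$

If the balanced clients are identified, it is $\Theta(L\Delta/\varepsilon^2)$. Hidden balanced clients therefore turn the multiplicative cost of heterogeneity paid by optimal variance reduction into an additive cost. The new upper bound is attained by Audited Client Sampling (ACS), which uses no label information. The lower bound holds for all adaptive randomized algorithms, and its logarithmic term also holds with any number of local gradient steps of the customary size.

## 1 Introduction

In federated learning, a server trains a model by contacting a few clients at a time. When the clients' data are not identically distributed, some clients represent the population much better than others. Chen and Vikalo [1] build on this observation. Their method, HiCS-FL, estimates the entropy of each client's labels from the update of the output layer's bias and preferentially samples clients with high entropy. Their analysis assigns client $k$ a bound $\sigma_k$ on the distance between its gradient and the global gradient. The resulting guarantee improves as the sampling distribution concentrates on small $\sigma_k$.

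This leaves open how much is gained by *knowing* who the balanced clients are. A perfect estimator would let the server run gradient descent on one of them. Without an estimator there are two standard options. The server can ignore the balanced clients and use variance reduction, which multiplies the number of calls by $\sigma/\varepsilon$. It can also train on random clients one after another and test each result, which multiplies the number of calls by about $1/\alpha$.

We show that neither factor is necessary. The server can follow a weighted pool of candidates and occasionally audit them against a large random batch. We also show that the remaining additive cost cannot be reduced. The difficulty is that a client can agree with the global objective for a long time and then depart from it. The server may have to resolve $\log(1/\alpha)$ such departures in succession, each at the cost of a full gradient estimate.

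Our contributions are: (1) an algorithm whose heterogeneity cost is additive, for arbitrary client weights (Theorem 3.2); (2) a lower bound showing that the logarithmic term is necessary, even if a call reveals a client's objective on a ball of radius $\sigma/L$ (Theorem 4.1); and (3) the minimax round complexity with and without knowledge of the balanced clients, under the conditions in the abstract (Theorem 4.3).

## 2 Background and Related Work

We consider $N$ clients with weights $p_k\ge0$, $\sum_kp_k=1$, and the objective

$$
F(x)=\sum_{k=1}^Np_kF_k(x).
$$

A *call* $(k,x)$ returns $F_k(x)$ and $\nabla F_k(x)$. A *round* consists of at most $K$ calls, which may depend on all earlier rounds and on private randomness. An algorithm *succeeds* if its output satisfies $\|\nabla F(x)\|\le\varepsilon$ with probability at least $2/3$. The dimension is unrestricted. We use exact local gradients in order to isolate the cost of client sampling. Throughout,

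$$
T=L\Delta/\varepsilon^2,\qquad s=\sigma/\varepsilon,
$$

and $c,C$ denote positive absolute constants.

Client selection methods use clustered updates [2], class imbalance [3] or estimated entropy [1]. Theorem 3.4 of [1] bounds the squared gradient norm by an expression that is never below $2\min_k\sigma_k^2$. It can therefore certify accuracy $\varepsilon$ only when some client has $\sigma_k=O(\varepsilon)$. This is the regime we study.

Without balanced clients, SPIDER [4] and PAGE [5] use $O(s^2+Ts)$ calls. Arjevani et al. [6], building on Carmon et al. [7], proved this optimal under mean-squared smoothness. Peng, Tang and Jia [8] recently proved the corresponding bound $\Omega(N+\sqrt N\,T)$ for individually smooth finite sums. Our Lemma A.5 is a variant of these chain constructions, with a uniform dissimilarity bound and parallel calls. We prove it for completeness and do not regard it as new.

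Foster et al. [9] obtained a term $s^2\log T$ in stochastic convex optimization by reduction from noisy binary search. Their search runs along a line, so its difficulty is logarithmic in the line's length. We search a tree whose depth can be proportional to $T/s$. The underlying discrete problem is a noisy form of LeadingOnes [10]. As in [8], we hide the signal in weakly biased tables with prescribed column sums.

Optimization with a known auxiliary objective is studied in [11]. Learning when only an unknown fraction of the sources is reliable is studied in [12, 13], where the basic guarantee is a list of candidate solutions. Our audits draw on weighted majority [14], label-efficient prediction [15] and refereed delegation [16]. In our setting both the true gradient and the candidates' gradients cost calls, and an undetected error can undo many steps. We are not aware of an earlier bound for this problem that improves on the two options in Section 1.

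## 3 ACS: Federated Learning via Audited Client Sampling

### 3.1 Balanced Clients of Unknown Identity

**Assumption 3.1.** Every $F_k$ is $L$-smooth, and $F(0)-\inf F\le\Delta$. Every client satisfies $\sup_x\|\nabla F_k(x)-\nabla F(x)\|\le\sigma$. The clients for which this supremum is at most $\varepsilon/2$, called *balanced*, have total weight at least $\alpha$.

The server knows the parameters but not the balanced clients. Under Assumption 3.1 of [1], one can take $\sigma=\max_k\sigma_k$, and every client whose entropy makes $\sigma_k\le\varepsilon/2$ is balanced.

Replacing $F_k(x)$ by $L\varepsilon^{-2}F_k(\varepsilon x/L)$ gives $L=\varepsilon=1$, $\Delta=T$ and $\sigma=s$. We use these units in the algorithm and in all proofs.

Let $\mathrm{Est}(x,r,q)$ be the average of $\lceil 2s^2r^{-2}\ln(2/q)\rceil$ gradients at $x$, from clients drawn independently according to $p$. For $b$ independent centered vectors of norm at most $s$, the norm of the average exceeds $r$ with probability at most $2\exp(-br^2/(2s^2))$ [17, Theorem 3.5]. Hence

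$$
\mathbb P\big(\|\mathrm{Est}(x,r,q)-\nabla F(x)\|>r\big)\le q. \tag{1}
$$

### 3.2 Deciding When to Audit

ACS takes steps of fixed length. A wrong step increases $F$ by an amount of order at most $1+\|\nabla F\|$, so audits should occur at a rate proportional to this quantity. The server cannot afford to measure it at every step. It instead draws a random threshold and tests whether the gradient norm exceeds it. High thresholds are tested more often, but need smaller batches. The expected cost is $O(1)$ rounds per step.

### 3.3 Audited Client Sampling

An audit compares some candidates with an accurate gradient estimate. A disagreement halves a candidate's weight, and a candidate that disagrees too often is retired. The halving produces the term $s^2\ln(1/\alpha)$. Retirement keeps the cost of examining the pool linear in $1/\alpha$.

**Algorithm 1: one run of ACS, for $K\le s$.**

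Set $M=\lceil1/\alpha\rceil$, $J=\lceil\log_2(2s)\rceil$, $\delta=2^{-18}$ and $q_0=20^{-1/\delta}$. The horizon $H$ is specified in Appendix A.1.

1. Draw $M$ clients independently from $p$ and treat them as distinct *entries*. Entry $i$ starts active, with $m_i=0$ checks and $\nu_i=0$ strikes. Its weight is $w_i=2^{-\nu_i}$ while active and $0$ after retirement. Write $W=\sum_iw_i$ and set $x_0=0$.
2. For $t=0,\dots,H-1$, while $W>0$:
   - **Step.** Draw an entry with probability $w_i/W$ and obtain its gradient $v$ at $x_t$. Set $x_{t+1}=x_t-v/(4\|v\|)$, with $0/0=0$.
   - **Trigger.** Choose level $j\in\{0,\dots,J\}$ with probability $K2^j/(8s^2)$, and no level otherwise. Start an audit if $j=0$, or if $j\ge1$ and $\|\mathrm{Est}(x_t,2^{j-2},4^{-j})\|\ge2^{j-1}$.
   - **Audit, if triggered.** Compute $\hat g=\mathrm{Est}(x_t,1/10,q_0)$. Check each active entry independently with probability $\min\{1,s^2w_i/W\}$. For a checked entry, increase $m_i$ by one. Also increase $\nu_i$ by one if its gradient at $x_t$ is farther than $3/5$ from $\hat g$. Retire the entry if $\nu_i>\delta m_i$.
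3. Return $x_t$ for a uniformly random $t<H$, or the last iterate if $x_t$ was not reached.

The level probabilities sum to less than $K/s\le1$. We have not optimized the constants.

### 3.4 Convergence Analysis

**Theorem 3.2.** Let Assumption 3.1 hold with $s,T\ge1$, arbitrary weights and $\alpha\in(0,1]$. For every $K\ge1$, there is an algorithm that uses only gradients and succeeds within

$$
C\left(T+\frac1K\min\left\{s^2+Ts,\ \frac1\alpha+s^2\ln\frac e\alpha\right\}\right)
$$

rounds.

The proof is in Appendix A.1. The first term in the minimum comes from SPIDER and the second from ACS.

For example, let $K=1$ and $N=T=s^2$, and suppose that a single unknown client is balanced. Variance reduction uses order $s^3$ calls and trying the clients in turn uses order $s^4$. ACS uses $O(s^2\ln s)$.

The pool may also be drawn from any other distribution, including one based on estimated entropy. The same proof applies with $\alpha$ replaced by a known lower bound on the probability of drawing a balanced client.

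## 4 Lower Bounds

In this section we assume, for a sufficiently large absolute constant $C_0$, that

$$
p_k=\frac1N,\qquad \alpha\le\frac14,\qquad \alpha N\in\{1,2,\dots\},\qquad N\ge s^2,\qquad s\ge C_0,\qquad T\ge C_0s. \tag{2}
$$

All bounds concern algorithms that succeed on every instance satisfying Assumption 3.1.

### 4.1 The Cost of Telling Candidates Apart

**Theorem 4.1.** Under (2), every algorithm needs at least

$$
c\,s^2\min\{\ln(1/\alpha),\ s,\ T/s\}
$$

calls. This remains true if a call $(k,x)$ returns the restriction of $F_k$ to the ball of radius $\sigma/L$ around $x$. The hard instances have dimension at most $\log_2(1/\alpha)$ and satisfy $\|\nabla F_k\|\le\sigma/2$ everywhere.

The proof is in Appendices A.2–A.4. The objective encodes a path in a binary tree. Each possible path has its own group of clients, and exactly one group has the true objective. The remaining clients identify the correct branch at each node, but only at a cost of order $s^2$ calls per level.

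On these instances, $R$ local gradient steps of size $\eta\le1/(LR)$ stay inside the revealed ball. The theorem therefore bounds the number of client participations for any sampler that uses such updates, whatever $R$ is. This includes the step sizes analyzed in [1].

### 4.2 The Cost of Reaching a Balanced Client

**Theorem 4.2.** Under (2), every algorithm needs at least $c\min\{1/\alpha,Ts\}$ calls. For every $K$, it also needs at least $cT$ rounds, even if all clients are known to be identical.

The proof is in Appendix A.5.

### 4.3 Comparison of Known and Hidden Balanced Clients

Let $\mathcal R_{\rm hidden}$ be the minimax number of rounds under Assumption 3.1. Let $\mathcal R_{\rm known}$ be the same quantity when the server is given the set of balanced clients.

**Theorem 4.3.** Under (2), for every $K\ge1$,

$$
\mathcal R_{\rm known}=\Theta(T),\qquad
\mathcal R_{\rm hidden}=\Theta\left(T+\frac1K\min\left\{Ts,\ \frac1\alpha+s^2\ln\frac1\alpha\right\}\right).
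$$

The proof is in Appendix A.6. If also $1/\alpha\le s^2$ and $\ln(1/\alpha)\le T/s$, then

$$
\mathcal R_{\rm hidden}=\Theta\left(\frac{L\Delta+\sigma^2\ln(1/\alpha)/K}{\varepsilon^2}\right).
$$

In this range, a perfect heterogeneity estimator improves the worst-case round complexity by a factor of order $1+\sigma^2\ln(1/\alpha)/(KL\Delta)$, which does not depend on $\varepsilon$.

At the other extreme, take $\alpha=1/N$ and $N\le Ts$. Then order $N/K$ rounds are necessary. This is the length of the initial pass over the clients in HiCS-FL.

## 5 Conclusion

We determined the worst-case cost of not knowing which clients are balanced, under conditions (2). Their existence already makes the cost of heterogeneity additive, and identifying them removes that additive term.

The results concern smoothness and gradient dissimilarity. Our hard instances are not cross-entropy networks, so they do not exclude estimators that exploit that structure, as the one in [1] does. They show that improving on $\mathcal R_{\rm hidden}$ requires information beyond Assumption 3.1. We do not treat noisy local gradients or unrestricted local computation.

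## A Appendix

### A.1 Proof of Theorem 3.2

#### A.1.1 Variance reduction

We first recall the SPIDER argument. Take normalized steps of length $1/10$ along an estimator $v_t$. Every $\lceil s\rceil$ steps, reset $v_t$ using $\lceil800s^2\rceil$ sampled gradients. Between resets, add the average of $8\lceil s\rceil$ sampled gradient differences.

The error increments are martingale differences, so $\mathbb E\|v_t-\nabla F(x_t)\|^2\le1/400$. By smoothness, a random iterate among the first $H=\lceil100T\rceil$ satisfies

$$
\mathbb E\|\nabla F(x_t)\|\le\frac{10T}{H}+\frac2{20}+\frac1{20}\le\frac14.
$$

By Markov's inequality, the method succeeds. It uses $O(T+(s^2+Ts)/K)$ rounds. For $K>s$ this is $O(T+s^2/K)$, which proves the theorem in that case. It remains to analyze ACS for $K\le s$.

#### A.1.2 Key lemmas

Write $G_t=\|\nabla F(x_t)\|$. Probabilities concerning step $t$ are conditional on the history before that step.

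**Lemma A.1.** The probability $a_t$ of an audit satisfies $a_t\le K(1+G_t)/s^2$. If $G_t<2s$, then $a_t\ge KG_t/(32s^2)$. Step $t$ uses $O(1+G_t)$ rounds in expectation.

*Proof.* Level $0$ and the levels with $2^{j-2}\le G_t$ have total probability at most $K(1+8G_t)/(8s^2)$. By (1), any other level triggers an audit with probability at most $4^{-j}$. These levels contribute at most $K/(8s^2)$ in total. This gives the upper bound.

If $G_t<2$, level $0$ alone gives the lower bound. Otherwise choose $1\le j\le J$ with $2^j\le G_t<2^{j+1}$. This level has probability at least $KG_t/(16s^2)$, and it triggers an audit with probability at least $3/4$.

The test at level $j\ge1$ uses $b_j\le1+Cjs^24^{-j}$ calls. The expected number of rounds spent on tests is at most

$$
\sum_{j=1}^J\frac{K2^j}{8s^2}\left(1+\frac{b_j}K\right)=O(1).
$$

An audit checks at most $s^2$ entries in expectation, so it uses $O(s^2/K)$ expected rounds. Multiplying by $a_t$ finishes the proof. ∎

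With probability at least $1/2$, the pool contains a balanced entry $i^*$. Condition on such a pool. Let $\zeta$ be the first step at whose start $i^*$ is retired, capped at $H$.

Call an audit *accurate* if $\|\hat g-\nabla F(x_t)\|\le1/10$. An accurate audit cannot give $i^*$ a strike. Thus each check of $i^*$ gives it a strike with conditional probability at most $q_0$. A union bound over the positions of the strikes yields

$$
\mathbb P(\zeta<H)\le\sum_{m\ge1}2^mq_0^{\delta m}=\frac19. \tag{3}
$$

Call an entry *wrong* at step $t$ if its gradient is farther than $7/10$ from $\nabla F(x_t)$. An accurate audit gives a strike to every wrong entry that it checks. We classify the steps $t<\zeta$ as follows.

- A step is *small* if $G_t<7/8$.
- It is *bad* if $7/8\le G_t<2s$ and the wrong entries have weight greater than $W/16$.
- Otherwise it is *good*.

Let $U$ count the audits at steps $t<\zeta$, and let $U_b$ count those at bad steps.

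**Lemma A.2.** $\mathbb EU_b\le2+128\ln M+64M/s^2+192\delta\,\mathbb EU$.

*Proof.* An entry is *heavy* if $s^2w_i\ge W$, and *light* otherwise. Heavy entries are always checked. An audit at a bad step has type I if the wrong heavy entries have weight at least $W/32$. Otherwise it has type II, and the wrong light entries have weight at least $W/32$. Each audit is accurate with conditional probability at least $1/2$.

An accurate type I audit decreases $\ln W$ by at least $1/64$. Initially $W=M$, and $W$ never increases. Just before the last of the $U$ audits, $i^*$ is active, so $W\ge2^{-\delta U}$. There are therefore at most $1+64(\ln M+\delta U)$ accurate type I audits. The expected number of type I audits is at most $2+128(\ln M+\delta\,\mathbb EU)$.

A type II audit produces at least $s^2/64$ strikes in expectation. The retirement rule ensures $\nu_i\le1+\delta m_i$ for every entry. The expected total number of strikes is thus at most $M+\delta s^2\mathbb EU$. Hence the expected number of type II audits is at most $64(M/s^2+\delta\,\mathbb EU)$. Adding the two bounds proves the lemma. ∎

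#### A.1.3 Completing the proof

Smoothness gives

$$
F(x_{t+1})\le F(x_t)-\frac14\left\langle\nabla F(x_t),\frac v{\|v\|}\right\rangle+\frac1{32}.
$$

If $\|v-\nabla F(x_t)\|\le\frac45G_t$, the inner product is at least $\frac35G_t$. At a good step this condition holds with probability at least $15/16$: it holds for every entry when $G_t\ge2s$, and otherwise for every entry that is not wrong. The expected inner product is then at least $G_t/2$.

Consequently, a good step decreases $F$ by at least $G_t/12$ in expectation. A bad step increases it by at most $G_t/3$, and a small step by at most $1/4$.

Let $\Sigma_g$ and $\Sigma_b$ be the expected sums of $G_t$ over good and bad steps. Let $n_s$ be the expected number of small steps. Telescoping gives $\Sigma_g\le12T+4\Sigma_b+3n_s$. Therefore

$$
Y:=\mathbb E\sum_{t<\zeta}(1+G_t)\le3(\Sigma_g+\Sigma_b)+2n_s\le36T+15\Sigma_b+11n_s.
$$

Here $Y$ is finite because $G_t\le G_0+t/4$. Lemmas A.1 and A.2 imply

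$$
\Sigma_b\le\frac{32s^2}K\,\mathbb EU_b\le C\,\frac{M+s^2\ln(eM)}K+6144\,\delta Y.
$$

Since $15\cdot6144\,\delta<1/2$, we obtain

$$
Y\le C_1\Lambda+22n_s,\qquad \Lambda:=T+\frac{M+s^2\ln(eM)}K,
$$

where $C_1$ does not depend on $H$. Set $H=\lceil2C_1\Lambda\rceil$. By (3), $Y\ge8H/9$, so $n_s\ge H/60$. Also $Y\le23H$. By Lemma A.1, the steps before $\zeta$ use at most $C_2H$ rounds in expectation.

Stop the run after $120C_2H$ rounds. By Markov's inequality, it returns a point with gradient norm below $7/8$ with probability at least $1/60-1/120$. Removing the conditioning on the pool leaves probability at least $1/240$.

Perform 480 independent runs. Evaluate each output using $\mathrm{Est}(\cdot,1/16,1/4800)$, and return the one with the smallest estimated norm. Its gradient norm is at most $1$, except with probability $e^{-2}+1/10<1/3$. The total number of rounds is $O(\Lambda)$. ∎

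### A.2 A Smooth Objective That Encodes a Path

Fix $D\ge1$ and $u\in\{\pm1\}^D$. For a sign string $w$ of length $|w|\le D$, let $a(w)$ be the length of its longest common prefix with $u$. Each nonempty $w$ has two indices $\iota=(w,1),(w,2)$, with coefficients

$$
c_{w,1}(u)=a(w),\qquad c_{w,2}(u)=\mathbb I\{a(w)=|w|\}.
$$

**Lemma A.3.** There are functions $\Phi_\circ$ and $\phi_\iota$ on $\mathbb R\times\mathbb R^D$, independent of $u$, such that the following hold with $\Phi_u=\Phi_\circ+\sum_\iota c_\iota(u)\phi_\iota$.

1. The functions $\Phi_\circ$ and $\phi_\iota$ have $C$-Lipschitz gradients. Moreover, $\|\nabla\phi_\iota\|\le C$ and $\|\nabla\Phi_\circ\|\le C\sqrt D$.
2. On any ball of radius $1/8$, all but at most eight of the $\phi_\iota$ vanish identically.
3. $\Phi_u(0)-\inf\Phi_u\le CD$.
4. If $\|\nabla\Phi_u(\tau,z)\|\le1/4$, then $\operatorname{sign}(z)=u$.

*Proof.* The scalar $\tau$ selects a depth in the tree, and the signs of $z$ select a node. Fix a smooth nondecreasing function $\Gamma$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$.

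**Functions of $z$.** Let $P$ be the even function with $P(1)=0$ and

$$
P'(t)=\begin{cases}-6t,&0\le t\le1/4,\\2(t-1),&1/4\le t\le2,\\2,&t\ge2.\end{cases}
$$

Then $P\ge0$, $|P'|\le2$ and $P(0)=3/4$.

Fix a smooth nondecreasing $\Psi$ that equals $0$ on $(-\infty,-3]$ and $1$ on $[3/4,\infty)$. We require $\Psi(1/2)\le1/4$ and $\Psi'\ge c_\Psi>0$ on $[-2,1/2]$.

For each string $v$, including the empty string, define

$$
\rho_v(z)=\Big(\sum_{i\le|v|}(1-v_iz_i)_+^2\Big)^{1/2},\qquad S_v=1-\Gamma(4\rho_v-1).
$$

The gate $S_v$ equals $1$ when $\rho_v\le1/4$. On its support, $v_iz_i\ge1/2$ for every $i\le|v|$. A child's gate is at most its parent's gate. The gradient of $\rho_v^2$ is $2$-Lipschitz and has norm $2\rho_v$. Hence $S_v$ has a bounded, Lipschitz gradient, with constants independent of $D$.

**Functions of $\tau$.** Let $\theta_i(0)=0$ for all $i$, and set

$$
\theta_0'(\tau)=1-\Gamma(8(\tau-1)),\qquad
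\theta_i'(\tau)=\Gamma(8(\tau-i))-\Gamma(8(\tau-i-1))\quad(1\le i\le D).
$$

For $i\ge1$, the function $\theta_i$ rises from $0$ to $1$ on $[i,i+9/8]$. The derivatives telescope:

$$
\sum_{i=0}^j\theta_i'(\tau)=1-\Gamma(8(\tau-j-1)). \tag{4}
$$

Put $B_i(\tau)=\Gamma(4(\tau-i)-2)$ for $1\le i\le D$, with $B_0=1$ and $B_{D+1}=0$. The functions $\beta_j=B_j-B_{j+1}$ form a partition of unity. The support of $\beta_j$ lies in $[j+1/2,j+7/4]$, with the left endpoint removed for $j=0$ and the right endpoint removed for $j=D$.

**The objective.** For $|v|=j$, define

$$
V_v=\sum_{i=1}^{a(v)}\theta_i(\tau)+\mathbb I\{a(v)=j<D\}\,\theta_{j+1}(\tau)\Psi(u_{j+1}z_{j+1}).
$$

For an absolute constant $\kappa\ge1$ chosen below, let

$$
\Phi_\circ=\kappa(\tau-2\theta_0(\tau))+\sum_{i=1}^DP(z_i),\qquad
Q=\sum_v\beta_{|v|}S_vV_v,\qquad \Phi_u=\Phi_\circ-2\kappa Q.
$$

On the support of $\beta_j$, we have $\theta_i=1$ for $1\le i<j$. Thus $\Phi_u$ has the required linear form. Explicitly, if $w$ has length $j$ and parent $w^-$, then

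$$
\phi_{w,1}=-2\kappa\beta_jS_w,\qquad
\phi_{w,2}=2\kappa\beta_jS_w(1-\theta_j)-2\kappa\beta_{j-1}S_{w^-}\theta_j\Psi(w_jz_j).
$$

Property 1 follows from the product rule.

A ball of radius $1/8$ meets the supports of at most two $\beta_j$. At each depth it meets the support of at most one $S_v$, since these supports are at distance at least $1$ from each other. Each product $\beta_{|v|}S_v$ occurs in at most four $\phi_\iota$. This proves property 2.

Property 3 follows from $\Phi_u(0)=3D/4$, $0\le Q\le D$ and $\tau-2\theta_0(\tau)\ge-2$.

**Stationary points.** Suppose $\|\nabla\Phi_u(\tau,z)\|\le1/4$. Choose $j$ with $\tau\in[j+3/4,j+7/4)$, taking $j=0$ for smaller $\tau$ and $j=D$ for larger $\tau$. Only depths $j$ and $j+1$ contribute to $Q$ and its gradient. Their weights are $1-B$ and $B$, where $B=B_{j+1}$. If $j+2\le D$, then $\theta_{j+2}$ vanishes near $\tau$.

We first prove a saturation property. Suppose that $w_iz_i\ge1/2$ for all $i\le|w|$, and that either $|w|=j$ or $w=u_{\le j+1}$. Then

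$$
\rho_w(z)\le1/8. \tag{5}
$$

To see this, move $z$ in the direction with coordinates $w_i(1-w_iz_i)_+$ for $i\le|w|$ and zero elsewhere. This direction has norm $\rho_w$, and the derivative of $\sum_iP(z_i)$ along it is $-2\rho_w^2$. Every gate whose support contains $z$ agrees with $w$ on their common coordinates, so its derivative is nonnegative. The only relevant factor involving $\Psi$ is $\Psi(u_{j+1}z_{j+1})$, whose derivative is also nonnegative. Since $V_v\ge0$, the derivative of $Q$ is nonnegative. Hence $\|\nabla\Phi_u\|\ge2\rho_w$, which proves (5).

Next suppose $S_{u_{\le j}}(z)=0$. Then $j\ge1$ and $\theta_0'(\tau)=0$. If every gate at depth $j$ vanishes, then $\partial_\tau Q=0$. Otherwise exactly one such gate $S_v$ is positive, and $a(v)\le j-1$. For $v$ and its children, $V$ is locally the constant $a(v)$. At most one child has a positive gate, and this gate is at most $S_v$. Since $B'\ge0$, we get $\partial_\tau Q\le0$. In both cases $\partial_\tau\Phi_u\ge\kappa$, a contradiction.

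Therefore $S_{u_{\le j}}(z)>0$, and (5) shows that it equals $1$. If $j=D$, property 4 follows. Suppose that $j<D$. Write $t=u_{j+1}z_{j+1}$ and $\Theta=\sum_{i=1}^j\theta_i$.

If $t\ge1/2$, then (5) gives $S_{u_{\le j+1}}=1$ and $\Psi(t)=1$. Thus $\partial_\tau Q=\Theta'+\theta_{j+1}'$. By (4), $\partial_\tau\Phi_u=-\kappa$, a contradiction.

If $t<1/2$, the correct child's gate vanishes and $\Psi(t)\le1/4$. With $w'$ denoting the incorrect child,

$$
Q=(1-B)\big(\Theta+\theta_{j+1}\Psi(t)\big)+BS_{w'}\Theta.
$$

Three cases remain.

- **$\tau>j+3/2$.** By (4), $\theta_0'=\Theta'=0$. The terms containing $B'$ have a nonpositive sum, so $\partial_\tau Q\le1/4$. Hence $\partial_\tau\Phi_u\ge\kappa/2$.
- **$\tau\le j+3/2$ and $\theta_{j+1}'\le1/4$.** Now $B=B'=0$. Equation (4) gives $\partial_\tau\Phi_u\le\kappa(2\theta_{j+1}'-1)\le-\kappa/2$.
- **$\tau\le j+3/2$ and $\theta_{j+1}'>1/4$.** Then $\theta_{j+1}\ge\theta_*$ for a constant $\theta_*>0$ depending only on $\Gamma$. We have
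$$
u_{j+1}\partial_{z_{j+1}}\Phi_u=P'(t)-2\kappa\theta_{j+1}\Psi'(t).
$$
Choose $\kappa\ge2/(\theta_*c_\Psi)$. This derivative is then at most $-2$ for $t\in[-2,1/2]$. It is also at most $-2$ for $t<-2$, where $P'(t)=-2$.

Each case contradicts $\|\nabla\Phi_u\|\le1/4$. ∎

### A.3 Reading a Path from Weakly Biased Tables

Let $n,b$ be positive integers. Put $r=n/b$ and $q=\lfloor r^2/4000\rfloor$. Assume $D\le r/8$ and $1\le q\le n/4$.

Draw $u$ uniformly. Given $u$, independently for each $\iota$, draw a uniformly random column $(\xi_{k,\iota})_{k\le n}\in\{0,1\}^n$ with exactly $\lfloor n/2\rfloor+bc_\iota(u)$ ones.

**Lemma A.4.** An adaptive randomized procedure that reads at most $m$ table entries and outputs $u$ with probability at least $2/3$ must have $m\ge qD/20$.

*Proof.* After the procedure announces its output $\hat u$, append $q$ reads in the column $(\hat u,1)$. Repeated reads are allowed and counted.

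Fix $0\le j<D$, and let $Z_j$ be the set of strict descendants of $u_{\le j}$. Define a second experiment by replacing the coefficients with

$$
c^{(j)}_{w,1}=\min\{a(w),j\},\qquad c^{(j)}_{w,2}=\mathbb I\{a(w)=|w|\le j\}.
$$

These coefficients depend only on $u_{\le j}$. They differ from the true coefficients by at most $(a(w)-j)_+$, and only for $w\in Z_j$.

Stop both experiments after the $q$-th read in $Z_j$, or at termination if that comes first. We compare the joint laws of $u$ and the stopped transcript, including the procedure's randomness.

Before a new read in $Z_j$, fewer than $n/4$ entries of that column have been seen. In both experiments, at least $n/8$ zeros and $n/8$ ones remain. The two conditional probabilities of reading a one therefore lie in $[1/8,7/8]$. They differ by at most $4(a(w)-j)/(3r)$. The inequality

$$
\mathrm{KL}\big(\mathrm{Ber}(x)\,\|\,\mathrm{Ber}(y)\big)\le\frac{(x-y)^2}{y(1-y)}
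$$

bounds the divergence for this read by $17(a(w)-j)^2/r^2$. All other reads contribute zero.

In the second experiment, the bits $u_{>j}$ are uniform and independent of $u_{\le j}$ and the transcript. For each read in $Z_j$, the conditional expectation of $(a(w)-j)^2$ is thus at most

$$
\sum_{i\ge1}(2i-1)2^{-i}=3.
$$

By the chain rule, the divergence of the second experiment from the first is at most $51q/r^2<1/72$. By Pinsker's inequality, their total variation distance is at most $1/12$.

In the true experiment, $q$ reads in $Z_j$ occur with probability at least $2/3$, because they occur whenever $\hat u=u$. In the second experiment, this probability is at least $7/12$. There the bit $u_{j+1}$ is independent of the reads. So, with probability at least $7/24$, at least $q/2$ reads lie below the incorrect child of $u_{\le j}$. In the true experiment, the same event has probability at least $5/24$.

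The expected number of reads with $a(w)=j<|w|$ is therefore at least $q/10$. These sets of reads are disjoint for different $j$. Summing gives

$$
m+q\ge qD/10.
$$

Finally, $m\ge q$. Otherwise the stopped transcript for $j=0$ would include $\hat u$, which is independent of $u$ in the second experiment. The true success probability would then be at most $1/2+1/12<2/3$. Hence $2m\ge qD/10$. ∎

### A.4 Proof of Theorem 4.1

Let $c_1$ be a small absolute constant, and let $c_2$ be sufficiently small in terms of $c_1$. Set

$$
D=\Big\lfloor\min\Big\{\log_2\frac1{2\alpha},\ c_2s,\ c_2\frac Ts\Big\}\Big\rfloor.
$$

Under (2), $D\ge1$ and $D\ge c\min\{\ln(1/\alpha),s,T/s\}$.

For every $u'\in\{\pm1\}^D$, assign the function $\Phi_{u'}$ to a fixed group of $\alpha N$ clients. These assignments do not depend on $u$. There remain $n=N-2^D\alpha N\ge N/2$ clients.

Choose $b=\lceil n/(c_1s)\rceil$, so that $c_1s/2\le r\le c_1s$. The conditions of Lemma A.4 hold, and $q\ge cs^2$. Draw $u$ and the tables as in that lemma. Give the $k$-th remaining client the function $\Phi_\circ+\sum_\iota y_{k,\iota}\phi_\iota$, where

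$$
y_{k,\iota}=\frac Nb\left(\xi_{k,\iota}-\frac{\lfloor n/2\rfloor}n\right)-\frac{\alpha N}n\sum_{u'}c_\iota(u').
$$

Summing over the remaining clients gives

$$
\sum_ky_{k,\iota}=Nc_\iota(u)-\alpha N\sum_{u'}c_\iota(u').
$$

The average of all $N$ client functions is thus exactly $\Phi_u$.

Every client's coefficients have absolute value at most $2r+D\le3r$. By properties 1 and 2 of Lemma A.3, each client function $f$ has gradient norm and smoothness constant at most $Cr$. Replace every such $f$ by

$$
x\longmapsto32s\,f\big(x/(8s)\big).
$$

For small $c_1$, the resulting functions are $1$-smooth and have gradient norm at most $s/2$. Their dissimilarity is therefore at most $s$. Their average $F$ has initial gap at most $CsD\le T$. The group with $u'=u$ has objective exactly $F$. Hence Assumption 3.1 holds, in dimension $D+1\le\log_2(1/\alpha)$.

By property 4, any point with $\|\nabla F\|\le1$ determines $u$. By property 2, a client's restriction to a ball of radius $s$ can be computed from at most eight table entries. Lemma A.4 now shows that at least $qD/160$ calls are needed. ∎

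### A.5 Proof of Theorem 4.2

#### A.5.1 Key lemma

**Lemma A.5.** Let $1\le n\le N'$ and $D\ge1$ be integers, and fix a finite call budget. There is a random instance with $N'$ equally weighted, $1$-smooth clients, dissimilarity at most $C\sqrt n$, and initial gap at most $C\sqrt nD$, with the following property. An algorithm within the budget finds a $1$-stationary point with probability at most $1/10$ if it uses fewer than $D$ rounds or at most $nD/2$ calls. For $n=1$, all clients are identical.

*Proof.* **Construction.** Use $D$ blocks $x_t\in\mathbb R^{nd}$, each divided into $n$ parts of dimension $d$. Independently choose a uniformly random coordinate vector $e_{t,i}$ in part $i$ of block $t$. We call these vectors *keys*.

Put $\gamma=4\|\Gamma'\|_\infty^2$ and $R_0=5+16\gamma$. Fix a smooth function $\varrho$ with $0\le\varrho'\le1$ that is the identity on $[0,R_0]$ and constant on $[2R_0,\infty)$. Define

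$$
y_t=\varrho(\|x_t\|)\frac{x_t}{\|x_t\|},\qquad z_{t,i}=\sqrt n\langle e_{t,i},y_t\rangle,\qquad \bar z_t=\frac1n\sum_iz_{t,i},
$$

$$
A_t=\Gamma\Big(\frac4n\sum_i\Gamma(z_{t,i}-1)-2\Big),\qquad \chi_t=1-\Gamma\Big(\sum_{l=t}^DA_l\Big).
$$

Set $A_0=1$ and $\bar z_{D+1}=0$. We have $|\bar z_t|\le\|y_t\|\le2R_0$. Also $0\le n\,\partial A_t/\partial z_{t,i}\le\gamma$, and this derivative vanishes unless $1<z_{t,i}<2$. The first two derivatives of $y_t$, $\bar z_t$ and $A_t$ with respect to $x_t$ are bounded by absolute constants. Let

$$
E=\frac12\|x\|^2-4\sum_{t=1}^DA_{t-1}\bar z_t,\qquad
h_i=4\sum_{t=1}^DA_{t-1}\chi_t\langle e_{t,i},y_t\rangle,\qquad \bar h=\frac1n\sum_ih_i.
$$

Assign $\lfloor N'/n\rfloor$ clients to each index $i$. Give them the function $E/\sqrt n+\bar h-\lambda h_i$, where $\lambda=N'/(n\lfloor N'/n\rfloor)\le2$. Give any remaining clients $E/\sqrt n+\bar h$. The average is $E/\sqrt n$. For $n=1$, every client has the function $E$.

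**Regularity.** Each term in the sum defining $E$ involves two consecutive blocks, so $E$ has bounded Hessian. Moreover, $E(0)-\inf E\le8R_0D$.

For $h_i$, write $b_t=A_{t-1}\langle e_{t,i},y_t\rangle$ and $I=\{t:\sum_{l\ge t}A_l<1\}$. Outside $I$, the function $\chi_t$ and its derivatives vanish. We have $\sum_{t\in I}A_{t-1}\le2$. Since $A_l$ is nonnegative and has bounded Hessian, $\|\nabla A_l\|^2\le CA_l$. The functions $A_l$ depend on disjoint blocks. It follows that

$$
\sum_{t\in I}\big(|b_t|+\|\nabla b_t\|^2\big)\le C,\qquad
\|\nabla\chi_t\|+\|\nabla^2\chi_t\|\le C\quad(t\in I).
$$

Each $b_t$ involves at most two consecutive blocks and has bounded Hessian. The product rule and Cauchy–Schwarz now give $\|\nabla h_i\|+\|\nabla^2h_i\|\le C$.

**Stationary points.** We claim that $\|\nabla E\|\le c_*:=1/(4\gamma)$ implies $A_D=1$. Note that $c_*\le1/16$.

First, $0\le\langle\nabla_{y_t}A_t,y_t\rangle\le2\gamma$. If $\|x_t\|\ge R_0$, then $\|y_t\|\ge R_0$, and the radial derivative of $E$ in block $t$ is at least $R_0-4(1+4\gamma)=1$. Thus every block has norm below $R_0$, and $y_t=x_t$. Consequently,

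$$
g_{t,i}:=\sqrt n\langle\nabla E,e_{t,i}\rangle=z_{t,i}-4A_{t-1}-4\bar z_{t+1}\,n\frac{\partial A_t}{\partial z_{t,i}},\qquad \frac1n\sum_ig_{t,i}^2\le c_*^2.
$$

When $z_{t,i}<0$, we have $g_{t,i}\le z_{t,i}$. Hence $\bar z_t\ge-c_*$ for every $t$.

Suppose some $A_t<1$, and take the first such $t$. More than a quarter of the $z_{t,i}$ are below $2$. For these indices, $g_{t,i}\le2-4+4c_*\gamma=-1$. This contradicts the displayed bound and proves the claim.

Replace each client function $f$ by $(\sqrt n\,\ell/c_*)f(x/\ell)$, where $\ell=C\sqrt n$ with $C$ sufficiently large. This gives the stated smoothness, dissimilarity and gap. Every $1$-stationary point has $A_D=1$ at the corresponding unscaled point.

**Information.** Consider an idealized interaction with stages $1,\dots,D$. During a round in stage $t$, replies are computed with $A_l$ replaced by zero for all $l\ge t$. Then $\chi_t=1$, and the terms containing $\bar z_t$ cancel in $E/\sqrt n+\bar h$. A reply from a client with index $i$ thus depends only on keys from earlier stages and on $e_{t,i}$.

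At the end of the round, reveal $e_{t,i}$ for every index that was called. If more than $n/2$ keys of stage $t$ have been revealed, reveal its remaining keys and advance to the next stage. Completing all stages takes at least $D$ rounds and more than $nD/2$ calls.

Conditional on the idealized history, the unrevealed keys are independent and uniform. Each $y_t$ has at most $4R_0^2n$ coordinates of size at least $1/\sqrt n$. A queried point or the output therefore has $z_{t,i}\ge1$ for some unrevealed key with probability at most $4R_0^2nD/d$. Choose $d$ so that the union of these events has probability at most $1/10$.

Outside this union, $A_l$ and its gradient vanish at every queried point for every uncompleted stage $l$. The idealized and true replies then coincide. If stage $D$ is not completed, the output also has $A_D=0$, so it is not $1$-stationary. ∎

#### A.5.2 Completing the proof

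For the round bound, apply Lemma A.5 with $n=1$, $N'=N$ and $D=\lfloor cT\rfloor$. All clients are identical and hence balanced.

For the call bound, take $N'=(1-\alpha)N$, $n=\lfloor cs^2\rfloor$ and $D=\lfloor c'T/\sqrt n\rfloor$, for sufficiently small $c,c'$. Add $\alpha N$ clients whose objective is the average $F$, and permute all $N$ clients uniformly. The average is unchanged, and Assumption 3.1 holds.

Suppose an algorithm makes at most $\min\{1/(20\alpha),nD/2\}$ calls. Since $1/\alpha\le N$, each newly called client is one of the added clients with conditional probability at most $2\alpha$. The probability of calling any added client is thus at most $1/10$.

Until that happens, each newly called client is a uniformly random unused client of the original instance. The run can therefore be coupled with an algorithm for the original instance that makes no more calls. By Lemma A.5, its success probability is at most $1/10+1/10<2/3$. Since $nD\ge cTs$, the theorem follows. ∎

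### A.6 Proof of Theorem 4.3

Suppose a balanced client $k$ is known. The step $x_{t+1}=x_t-\nabla F_k(x_t)$ satisfies

$$
F(x_{t+1})\le F(x_t)-\frac12\|\nabla F(x_t)\|^2+\frac12\|\nabla F_k(x_t)-\nabla F(x_t)\|^2.
$$

A random iterate among the first $\lceil24T\rceil$ has expected squared gradient norm at most $1/12+1/4=1/3$. Markov's inequality gives success. Together with Theorem 4.2, this proves $\mathcal R_{\rm known}=\Theta(T)$.

The upper bound on $\mathcal R_{\rm hidden}$ follows from Theorem 3.2, since $s\le T$ and $\alpha\le1/4$. For the lower bound, Theorems 4.1 and 4.2 give

$$
\mathcal R_{\rm hidden}\ge c\left(T+\frac{\min\{Ts,1/\alpha\}+\min\{Ts,\ s^2\ln(1/\alpha),\ s^3\}}K\right).
$$

If $\ln(1/\alpha)\le s$, the term $s^3$ can be dropped from the minimum. Otherwise $s^2\ln(1/\alpha)\le\ln^3(1/\alpha)\le6/\alpha$, and the first minimum already gives the required bound. ∎
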